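# What Covariance Forests Split On When the Dimension Exceeds the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest estimators of a covariate-dependent $p\times p$ covariance matrix choose each cut by maximizing a Frobenius distance between the two children. The available guarantees allow $p$ to be far larger than the sample size $n$, but their conditions do not involve this splitting rule. We determine what the rule does. For large $p$ it follows changes in the trace and passes over covariates that change only correlations. For greedy forests with $d_0\ge2$ relevant covariates, the best uniform error over all tunings has exact order
$$\min\{1,\ (\log p/n)^{1/(d_0+2)}+(p/n)^{1/(d_0+1)}\}$$
on a class of models suited to greedy splitting. Consistency therefore requires $p=o(n)$, even for an affine covariance function with two nonzero entries per row. With random splits, a Gaussian example shows that the very small worst-case exponent in the existing theory has the right order. In that example the forest is polynomially slower than kernel smoothing in all the covariates. One term of the criterion is responsible, and deleting it removes the polynomial dependence on $p$ from the greedy rate.

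## 1 Introduction

Let $(Y_i,U_i)$, $i\le n$, be independent copies of $(Y,U)\in\mathbb R^p\times[0,1]^d$, and put $\Sigma(u)=\operatorname{Cov}(Y\mid U=u)$. Yu et al. (2025) estimate $\Sigma(u)$ by thresholding a weighted sample covariance matrix whose weights come from an honest forest. They call this a forest-based dynamic covariance model (FDCM). Their uniform error bound depends on $p$ only through $\log p$.

The reason for preferring a forest to the kernel estimator of Chen and Leng (2016) is that the splitting rule should discover which covariates matter. The error bound does not reflect this. It applies equally to every balanced tree that occasionally splits on a random coordinate, and its exponent is below $0.007$ when $d=10$. One would expect the actual rule to do much better. So we ask: *when $p$ is large, does the rule find the covariates that drive $\Sigma$, and what rate does it achieve?*

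The answer comes from a mismatch of scales. If $\Sigma$ has bounded spectrum, the signal in the pseudo-response $YY^\top$ has squared Frobenius norm $O(p)$. The noise has squared norm about $\{\operatorname{tr}\Sigma(U)\}^2\asymp p^2$. Changes in the noise level can therefore outweigh the signal.

We prove three results.

1. Once $p$ is large relative to the subsample, greedy cuts go only to covariates that move the trace (Theorem 1).
2. With random splits, the rule itself exhibits the worst-case behavior behind the bound of Yu et al. (Theorem 2).
3. For greedy forests we find the exact rate in $n$ and $p$ (Theorem 3). The rule starts to lose at $p\approx n^{1/(d_0+2)}$.

Both lower bounds allow every leaf size, number of trees and thresholding level.

### 1.1 Related work

Alakus et al. (2023) introduced covariance forests for fixed $p$. The high-dimensional bound of Yu et al. (2025) inherits its bias exponent from Wager and Athey (2018).

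Heteroscedasticity is known to disturb split selection. Ruth and Loughin (2016) show this by simulation, and the criterion of Athey and Imbens (2016) contains a variance correction. The closest calculation is that of Koemen (2026), who gives the expected score of one fixed split for a vector response, including its noise term. That paper leaves open the passage to maximized splits and to the risk of a forest. We carry out this passage for covariance forests with growing $p$. The idea of deleting the diagonal terms of a squared Frobenius distance comes from high-dimensional testing (Li and Chen, 2012).

For scalar responses, lower bounds are known for forests that ignore the responses (Klusowski, 2021) and for CART without a balance constraint (Cattaneo et al., 2022). Bettinger et al. (2026) show that blind random splits produce elongated cells, and, as we do, they measure the damage at a corner of the cube. Our lower bounds concern balanced, honest, response-driven forests.

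On the positive side, Xu et al. (2026) obtain near-minimax uniform rates for scalar CART under assumptions that include the sufficient impurity decrease condition of Chi et al. (2022). Our upper bound shares their idea that a winning cut cannot produce a very short side. We know of no earlier result that locates the response dimension at which a splitting rule fails.

### 1.2 Notation

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For $p\times p$ matrices we also use
$$\langle F,F'\rangle=p^{-1}\operatorname{tr}(F^\top F'),\qquad \|F\|=p^{-1/2}\|F\|_F .$$
Put $\tau(u)=p^{-1}\operatorname{tr}\Sigma(u)$ and $g=\tau^2$. Let $J$ be the block-diagonal matrix with $2\times2$ blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $[d]=\{1,\dots,d\}$.

A box $A\subset[0,1]^d$ has volume $|A|$ and side lengths $h_1,\dots,h_d$. The average of a function $f$ over $A$ is $f(A)$, and its oscillation is $\operatorname{osc}_Af$, measured in $\|\cdot\|$ for matrices. Positive constants $c,C$ depend only on $d$ and on the parameters $\omega,\pi,K$ below.

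Section 2 defines the estimator and decomposes its criterion. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

Each of $B$ trees draws a subsample of size $s\le n$ and divides it at random into a structure half $\mathcal J_1$ and an estimation half $\mathcal J_2$. Let $n_j(A)$ count the points of $\mathcal J_j$ in $A$, and put $N(A)=s|A|/2$.

A cut along coordinate $l$ divides a box $A$ into a lower box $A_1$ and an upper box $A_2$. Write
$$t=|A_1|/|A|,\qquad \delta=\|\Sigma(A_1)-\Sigma(A_2)\| .$$
Fix $0<\omega\le0.2$ and a leaf size $1\le k\le s/2$. A cut is *admissible* if each child receives at least $\max\{k,\omega n_2(A)\}$ estimation points. A node is a leaf when it has no admissible cut, that is, when $n_2(A)<2k$.

Suppose the children contain $m_1$ and $m_2$ structure points, with $m=m_1+m_2$. Let $\widehat M_1,\widehat M_2$ be the corresponding averages of $Y_iY_i^\top$. The criterion of Yu et al. is
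$$\Delta=\frac{m_1m_2}{m^2}\,\|\widehat M_1-\widehat M_2\|_F^2 ,$$
which we set to zero if $m_1m_2=0$.

Every node independently draws a nonempty candidate set $\mathcal M\subset[d]$ from a fixed permutation-invariant law. It then maximizes $\Delta$ over admissible cuts along coordinates in $\mathcal M$. Ties are broken without using the estimation responses.

Put $\pi=P(|\mathcal M|=1)$. Each coordinate is selected with probability at least $\pi/d$, so for $\pi>0$ these trees meet the random-split requirement of Yu et al. The Poisson sampling of Athey et al. (2019) is a special case. We call the forest *greedy* if $\mathcal M=[d]$ always.

A tree gives equal weights to the estimation points in the leaf containing $u$. Averaging over trees gives weights $\beta_i(u)$, and
$$\widehat M(u)=\sum_i\beta_i(u)Y_iY_i^\top,\qquad \widehat\Sigma(u)=\widehat M(u)-\widehat\mu(u)\widehat\mu(u)^\top .$$
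Here $\widehat\mu$ is an honest forest estimate of the mean with leaf size $k$. Our lower bounds hold for any $\widehat\mu$.

The FDCM $\widetilde\Sigma(u)$ applies a shrinkage map $s_\lambda$, with $\lambda=\lambda(u)\ge0$, to the off-diagonal entries of $\widehat\Sigma(u)$. As in Rothman et al. (2009), $|s_\lambda(z)|\le|z|$, $|s_\lambda(z)-z|\le\lambda$, and $s_\lambda(z)=0$ for $|z|\le\lambda$.

We now decompose the criterion. Give the structure points in $A_1$ the coefficient $a_i=\sqrt{m_2/(mm_1)}$, and those in $A_2$ the coefficient $a_i=-\sqrt{m_1/(mm_2)}$. Then $\sum a_i^2=1$ and $m\Delta/p=\|\sum a_iY_iY_i^\top\|^2$. Let $\bar G,\bar G_1,\bar G_2$ be the averages of $G_i=\|Y_i\|_2^4/p^2$ over the structure points in $A,A_1,A_2$. Expanding the square gives
$$\frac mp\Delta=p\bar G+T+D,\qquad T=\frac1p\sum_{i\ne j}a_ia_j(Y_i^\top Y_j)^2,\qquad D=p\Big(1-\frac{2m_1}m\Big)(\bar G_1-\bar G_2). \tag{1}$$
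The first term does not depend on the cut, so the tree maximizes the *score* $T+D$. The term $T$ carries the signal, of order $N(A)\delta^2$. The term $D$ depends on the responses only through their lengths. We also consider the *diagonal-deleted* forest, which maximizes $T$ alone.

## 3 Theory

We take $n,p,s$ even for convenience. Throughout, $\log n\le K\log p$, $\log p=o(n)$, and $n$ is sufficiently large.

### Regularity Conditions

**(a)** $U$ is uniform on $[0,1]^d$ and $Y=\Gamma(U)\xi$, where $\Gamma\Gamma^\top=\Sigma$. The vector $\xi\in\mathbb R^p$ is independent of $U$. Its coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

**(b)** $\|\Sigma(u)\|_2\le K$ and $\|\Sigma(u)-\Sigma(v)\|_2\le K\|u-v\|_\infty$ for all $u,v$.

**(c)** $\Sigma$ depends on at most $d_0$ coordinates, called relevant. Every box $A$ has a cut with $t=1/2$ and $\delta\ge K^{-1}\Omega(A)$, where $\Omega(A)=\sup_{u,v\in A}\|\Sigma(u)-\Sigma(v)\|_{\max}$.

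Let $\mathcal P(d_0,K)$ be the class of laws satisfying (a)–(c). Condition (c) is a uniform-norm analogue of sufficient impurity decrease, and it excludes failures due to greediness alone.

Given (b), Condition (c) holds with a suitable constant if each relevant $l$ has a fixed matrix $F_l$ with $\|F_l\|\le1$ and $\langle\partial_l\Sigma(u),F_l\rangle\ge c$ for all $u$. To see this, halve the longest relevant side.

We first identify the covariates that the rule selects.

**Theorem 1 (The rule follows the trace).** *Assume (a) and (b). Suppose that $g$ is continuously differentiable, depends only on the coordinates in a nonempty set $S$, and satisfies $|\partial_lg|\ge1/K$ for $l\in S$. Let $p\ge Cs$ if $|S|\ge2$, and $p\ge Cs^2$ if $|S|=1$. Then the following holds for a given tree with probability at least $1-n^{-3}$. Every node with $\mathcal M\supset S$ and $n_2(A)\ge\max\{k/\omega,C\log n\}$ is cut along a coordinate in $S$.*

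Thus a covariate that moves only the correlations is passed over at all these nodes, even when its effect is of constant size.

The four simulation models of Yu et al. have $\tau(u)$ equal to $e^{u_1}$, $e^{u_1+u_2}$, $e^{2u_1}$ and $(e^{2u_1}+e^{2u_2})/2$. In each of them every relevant covariate moves the trace, so those experiments could not reveal the problem.

Random splits force occasional cuts along a neglected covariate. Put
$$\gamma=\frac\pi d\,\frac{\log(1-\omega)}{\log\omega}.$$
The bias term in Theorem 1 of Yu et al. is $s^{-\gamma/2}$. The exponent $\gamma$ corresponds to an adversarial path, which keeps the smallest permitted fraction $\omega$ at most cuts, but the largest fraction $1-\omega$ at the rare cuts along the neglected covariate. The criterion $\Delta$ produces such a path in the model
$$Y\mid U=u\sim N\big(0,\ \tau(u)I+(1-u_d)J\big),\qquad \tau(u)^2=9-\Big(1-\frac{u_d}2\Big)\frac{u_1+\dots+u_{d-1}}{d-1}. \tag{2}$$
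This covariance function is smooth. Its eigenvalues lie in $[1,4]$, and each row has at most two nonzero entries.

**Theorem 2 (Lower bound for random-split forests).** *Let $d\ge3$, $0<\pi\le1$ and $p\ge Cs$. Under (2), for every $k$, every $B$ and every data-dependent $\lambda$,*
$$E\|\widetilde\Sigma(0)-\Sigma(0)\|_{\max}\ \ge\ c\,s^{-(1+4\pi/d)\gamma}.$$

For small $\pi/d$, the bias exponent of Yu et al. can therefore be improved by a factor of about two at most, even for their own splitting rule.

Since $\gamma<0.139/d$, the exponent in Theorem 2 is always below $1/(d+2)$. A histogram or kernel smoother in all $d$ covariates has the standard error rate $(\log p/n)^{1/(d+2)}$. Hence, when $p\ge Cn$ and $\log p=n^{o(1)}$, every such FDCM is polynomially slower than that smoother. For $d=10$, its error is at least $cn^{-0.02}$, against $n^{-1/12+o(1)}$.

We next turn to greedy forests, for which the rate can be found exactly. Define
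$$\mathcal R=\sup_{\mathcal P(d_0,K)}\Big\{E\sup_u\|\widetilde\Sigma(u)-\Sigma(u)\|_{\max}^2\Big\}^{1/2},$$
$$\epsilon_n=\Big(\frac{\log p}n\Big)^{1/(d_0+2)},\qquad r_n=\min\Big\{1,\ \epsilon_n+\Big(\frac pn\Big)^{1/(d_0+1)}\Big\}.$$

**Theorem 3 (Exact uniform rate of greedy forests).** *Let $2\le d_0\le d$ and $K\ge4d$. Then*
$$\inf_{s,k,B,\lambda}\mathcal R\ \asymp\ \begin{cases}r_n&\text{for the greedy FDCM},\\ \epsilon_n&\text{for the greedy diagonal-deleted forest}.\end{cases}$$
*Writing $r$ for the respective rate, the upper bound is attained by $s=n$, $k=\lceil r^{-2}\log p\rceil$, any $B$ and any $\lambda\le Cr$. The lower bound allows data-dependent $\lambda$. It holds at $u=0$ for a single law, with affine covariance function*
$$\Sigma(u)=(3-u_1)I+\Big(1-\frac{u_2+\dots+u_{d_0}}{d_0-1}\Big)J. \tag{3}$$

The greedy FDCM can thus be tuned to be uniformly consistent on $\mathcal P(d_0,K)$ if and only if $p=o(n)$. Sparsity does not help, because the damage occurs in the partition, before thresholding.

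The new exponent has a simple source. In a cell whose relevant sides have length $h$, the terms in (1) have sizes $nh^{d_0+2}$ and $ph$. They balance at $h=(p/n)^{1/(d_0+1)}$. Below this scale the cuts go to the trace covariate. Noise eventually restores cuts along the other covariates. By then the cells lie in a slab so thin that no amount of averaging over trees can control the variance.

The lower bounds also hold in spectral norm, which dominates the max norm. For upper bounds, suppose that $\max_j\sum_r|\sigma_{jr}(u)|^q\le c_0(p)$ with $0\le q<1$. On the event $\|\widehat\Sigma-\Sigma\|_{\max}\le\lambda/2$, each thresholded entry has error at most $3\min\{|\sigma_{jr}|,\lambda\}$. The choice $\lambda=Mr$ therefore gives uniform spectral error at most $\lambda/2+3c_0(p)\lambda^{1-q}$, with probability at least $1-C/M^2$.

## 4 Conclusion

Thresholding makes the averaging step of a covariance forest depend on $p$ only logarithmically, but the splitting step depends on $p$ polynomially. For greedy forests the cost is exactly $(p/n)^{1/(d_0+1)}$. Deleting the diagonal terms in (1) removes this cost and requires only running sums of $\|Y_i\|_2^4$.

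We have assumed fixed $d$ and zero conditional mean. The lower bounds are proved at a corner, which suffices for uniform loss but does not determine integrated loss. The lower bound in Theorem 3 uses Rademacher innovations. Theorem 2 does not identify the exact exponent of random-split forests.

## Appendix: Proofs

We use two published inequalities. Below, $\|X\|_{L^x}=(E\|X\|^x)^{1/x}$ with $x\ge2$, and $\psi_1$ denotes the subexponential norm.

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For $\xi$ as in (a) and a fixed matrix $F$,
$$\|\xi^\top F\xi-\operatorname{tr}F\|_{L^x}\le C(\sqrt x\,\|F\|_F+x\|F\|_2).$$

*Bernstein's inequality in Hilbert space* (Pinelis and Sakhanenko, 1986). If the $X_i$ are independent and centered, and each $\|X_i\|$ has $\psi_1$ norm at most $v$, then
$$\Big\|\sum_ia_iX_i\Big\|_{L^x}\le Cv(\sqrt x\,\|a\|_2+x\|a\|_\infty). \tag{4}$$

By Markov's inequality, $e^{Cx}$ bounds in $L^x$ hold simultaneously, up to a constant factor, with probability at least $1-e^{-x}/3$.

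### A.1 A uniform expansion of the score

**Lemma 1.** *Assume (a) and (b). Fix a tree, a nonrandom box $R$, and $x$ with $\max\{2,\log(N(R)+2)\}\le x\le p$. With probability at least $1-e^{-x}$, every box $A\subset R$, with $N=N(A)$, satisfies*
$$|n_j(A)-N|\le C(\sqrt{xN}+x),\qquad j=1,2. \tag{5}$$
*On the same event, if $N\ge Cx$, every cut of $A$ with $\min(t,1-t)\ge\omega/2$ satisfies*
$$cN\delta^2-Cx\le T\le CN\delta^2+Cx, \tag{6}$$
$$\big|D-p(1-2t)\{g(A_1)-g(A_2)\}\big|\le C\Big\{p\operatorname{osc}_A(g)\sqrt{x/N}+\sqrt{px/N}+x\Big\}. \tag{7}$$
*If $\|Y\|_2^2=p\tau(U)$ almost surely, the last two terms in (7) can be omitted.*

*Proof.* **Step 1: the design.** Divide each side of $R$ into $\lceil N(R)\rceil$ equal intervals. There are at most $e^{2dx}$ boxes with corners on this grid, and the binomial Bernstein inequality gives (5) for all of them. In particular, each grid slab of width one interval holds at most $Cx$ points.

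Any box $A\subset R$ differs from the largest grid box inside it, possibly empty, by a set covered by $2d$ such slabs. This proves (5).

Let $f$ be $\Sigma$ or $g$, and let $\widehat f(A)$ be the average of $f(U_i)$ over the structure points in $A$. For a grid box, condition on which points fall inside it and apply (4). Passing from that grid box to $A$ changes both the empirical and the population average by at most $C\operatorname{osc}_A(f)\,x/N$. Hence, whenever $N\ge Cx$,
$$\|\widehat f(A)-f(A)\|\le C\operatorname{osc}_A(f)\sqrt{x/N}. \tag{8}$$

Now condition on the covariates. The cuts under consideration induce at most $d\{n_1(R)+1\}^{2d+1}\le e^{Cx}$ pairs of index sets. It therefore suffices to prove $L^x$ bounds for one pair. By (5), we have $m_1\asymp m_2\asymp N$ and $m_1/m=t+O(\sqrt{x/N})$. Also $\|a\|_2=1$ and $\|a\|_\infty\le Cx^{-1/2}$, so the right side of (4) is at most $Cv\sqrt x$.

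**Step 2: the term $T$.** Put $\Sigma_i=\Sigma(U_i)$, $Z_i=Y_iY_i^\top-\Sigma_i$ and $V=\sum a_i\Sigma_i$. Then
$$T=\|V\|^2-\sum_ia_i^2\|\Sigma_i\|^2+2\sum_ia_i\langle Z_i,V-a_i\Sigma_i\rangle+Q,\qquad Q=\sum_{i\ne j}a_ia_j\langle Z_i,Z_j\rangle .$$
By Hanson–Wright, $\langle Z_i,F\rangle$ has $\psi_1$ norm at most $Cp^{-1/2}\|F\|$. Since $\|Z_i\|\le p^{-1/2}\|Y_i\|_2^2+K$, the $\psi_1$ norm of $\|Z_i\|$ is at most $Cp^{1/2}$.

The second term of $T$ is bounded by $K^2$. By (4), the third has $L^x$ norm at most $C\sqrt x(\|V\|+1)$.

For $Q$, let $\mathcal I$ be a uniformly random subset of the indices. Then $Q=4E_{\mathcal I}Q_{\mathcal I}$, where
$$Q_{\mathcal I}=\sum_{i\in\mathcal I}a_i\Big\langle Z_i,\sum_{j\notin\mathcal I}a_jZ_j\Big\rangle .$$
Apply (4) to the outer sum conditionally on the inner one, and then to the inner sum:
$$\|Q_{\mathcal I}\|_{L^x}\le Cp^{-1/2}\sqrt x\,\Big\|\sum_{j\notin\mathcal I}a_jZ_j\Big\|_{L^x}\le Cx .$$
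Thus $|T-\|V\|^2|\le C(\sqrt x\|V\|+x)$ for all cuts simultaneously. By (8), $\|V\|=\sqrt{m_1m_2/m}\;\delta+O(\sqrt x)$. This gives (6).

**Step 3: the term $D$.** Put $e_i=\|Y_i\|_2^2/p-\tau(U_i)$, so that
$$G_i=g(U_i)+2\tau(U_i)e_i+e_i^2 .$$
Hanson–Wright gives $\|e_i\|_{\psi_1}\le Cp^{-1/2}$. Because $x\le p$, it also gives $\|e_i^2\|_{L^x}\le Cx/p$. By (4) and the triangle inequality,
$$\|\bar G_j-\widehat g(A_j)\|_{L^x}\le C\{\sqrt{x/(pN)}+x/p\},\qquad j=1,2 .$$
This difference vanishes when all $e_i$ are zero. Combining it with (8) and $m_1/m=t+O(\sqrt{x/N})$ proves (7). ∎

We record three consequences of (5) for a node $A$ with $N\ge Cx$. Let $\bar U_l$ be the mean of $U_{il}$ over the estimation points in the leaf containing the origin.

**(F1)** Every admissible cut has $\min(t,1-t)\ge\omega-C\sqrt{x/N}\ge\omega/2$.

**(F2)** If $n_2(A)\ge k/\omega$, every cut with $\min(t,1-t)\ge\omega+C\sqrt{x/N}$ is admissible. This includes all $t\in[1/3,2/3]$.

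**(F3)** If $A=\prod_l[0,h_l]$ and $n_2(A)<k/\omega$, then $\bar U_l\ge\omega h_l/8$ for every $l$.

For (F3), the leaf holds more than $\omega n_2(A)$ estimation points. At most $\omega n_2(A)/2$ of them have $U_{il}\le\omega h_l/4$.

### A.2 Proof of Theorem 1

Apply Lemma 1 with $R=[0,1]^d$ and $x=3\log n$. At a node as in the theorem, (5) shows that $N/x$ exceeds a large constant.

Let $H=\max_{l\in S}h_l$. Then $\operatorname{osc}_Ag\le CH$ and $N\le sH^{|S|}$. Either assumption on $p$ gives $pH^2\ge1$. So, for every admissible cut, $|T|$ and the error in (7) are together at most
$$CpH\big(s/p+\sqrt{x/N}\big).$$

For a cut outside $S$, the main term in (7) is zero. For a cut along the longest side in $S$, the difference $g(A_1)-g(A_2)$ has a sign independent of $t$ and modulus at least $H/(2K)$. One of $t=1/3$ and $t=2/3$ therefore has main term at least $pH/(6K)$. This cut is admissible by (F2). It beats every cut outside $S$ when the constants in the theorem are large enough. ∎

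### A.3 Proof of Theorem 2

Write $\mathcal E=\|\widetilde\Sigma(0)-\Sigma(0)\|_{\max}$ and $\beta_i=\beta_i(0)$. The next lemma shows that neither thresholding nor mean estimation can undo the bias in our examples.

**Lemma 2.** *Assume (a), with $\Sigma=\tau I+\rho J$, $\tau(0)=3$ and $\rho(0)=1$. For any honest forest,*
$$E\sum_i\beta_i\{4-\tau(U_i)-\rho(U_i)\}\le4E\mathcal E .$$

*Proof.* Let $v=(1,1,0,\dots,0)^\top/\sqrt2$, and evaluate all estimators at $0$.

If $\mathcal E<1$, then $\widetilde\sigma_{12}>0$, and the properties of $s_\lambda$ give $\widehat\sigma_{12}\ge\widetilde\sigma_{12}$. Hence
$$v^\top\widehat Mv\ge v^\top\widehat\Sigma v\ge v^\top\widetilde\Sigma v\ge4-2\mathcal E .$$
If $\mathcal E\ge1$, then $v^\top\widehat Mv\ge0\ge4-4\mathcal E$. So $4-v^\top\widehat Mv\le4\mathcal E$ always. By honesty, $Ev^\top\widehat Mv=E\sum_i\beta_i\{\tau(U_i)+\rho(U_i)\}$. ∎

In model (2) we have $\tau\le3$, and all trees have the same law. Thus $4E\mathcal E\ge E\bar U_d$. Since $E\bar U_d\ge E\min_{i\in\mathcal J_2}U_{id}\ge1/(s+1)$, we may assume that $s$ is large.

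Put
$$L=\log s,\qquad\theta=\pi/d,\qquad\alpha=-\log\omega,\qquad\alpha'=-\log(1-\omega),$$
and fix a small $\kappa>0$. We work on the event of Lemma 1 with $R=[0,1]^d$ and $x=L$, intersected with the event
$$\prod_lU_{il}\ge s^{-1-\kappa}\quad\text{for all }i\in\mathcal J_2. \tag{9}$$
Because $P(\prod_lU_{il}\le y)\le y\{1+\log(1/y)\}^{d-1}$, the intersection has probability $1-o(1)$. It is independent of the candidate sets.

**Step 1: one node.** Let $A=\prod_l[0,h_l]$ have $N\ge Cx$, and let $H=\max_{l<d}h_l$. For every $t$, the difference $g(A_1)-g(A_2)$ equals $w_l$ for a cut along $l<d$, and $-w_d$ for a cut along $d$, where
$$w_l=\frac{h_l(1-h_d/4)}{2(d-1)}\asymp h_l,\qquad w_d=\frac{h_d\sum_{l<d}h_l}{8(d-1)}\asymp Hh_d .$$

We have $\operatorname{osc}_Ag\le H$. Since $d\ge3$, we also have $1\le N\le sH^2\le pH^2$. So the right side of (7) is at most $CpH\sqrt{x/N}$. Moreover, $N\delta^2\le CsHh_l^2\le Csh_lw_l$.

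Every admissible cut along $l$ therefore satisfies
$$T+D=pw_l\{\pm(1-2t)+O(\eta_l)\},\qquad \eta_l=\frac sp\,h_l+\frac H{w_l}\sqrt{\frac xN}, \tag{10}$$
with the plus sign for $l<d$ and the minus sign for $l=d$.

Suppose that $n_2(A)\ge k/\omega$ and $\eta_l$ is small. By (F1), (F2) and (10), the best score along $l$ is $pw_l\{1-2\omega+O(\eta_l)\}$. It is attained only at
$$t=\omega+O(\eta_l)\quad(l<d),\qquad t=1-\omega+O(\eta_d)\quad(l=d). \tag{11}$$

**Step 2: the path to the origin.** Generate in advance the independent candidate sets used along this path. Call a step *forced* if $\mathcal M=\{d\}$, which has probability $\theta$. Put
$$q_0=\lceil L^{0.9}\rceil,\qquad q_1=\Big\lfloor\frac{(1-\kappa)L}{(1-\theta)\alpha+3\theta\alpha'}\Big\rfloor,\qquad q_2=\Big\lfloor\frac{2\theta\alpha'q_1}\alpha\Big\rfloor .$$
Let $\mathcal F$ be the event that the first $q_0$ steps are forced, exactly $\lfloor\theta q_1\rfloor$ of the next $q_1$ are forced, and none of the following $q_2$ is forced. By Stirling's formula,
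$$P(\mathcal F)=s^{-o(1)}(1-\theta)^{q_2}. \tag{12}$$

Work on $\mathcal F$, and let $\nu_l$ count the cuts made so far along $l$. Stop following the path at the first node where one of the following occurs:

1. all $q_0+q_1+q_2$ steps are complete;
2. $n_2(A)<k/\omega$;
3. $\max_{l,l'<d}|\nu_l-\nu_{l'}|>L^{0.8}$.

We claim that, up to and including this node, coordinate $d$ has been cut only at forced steps, and
$$h_l\asymp e^{-\alpha\nu_l}\quad(l<d),\qquad h_d\asymp e^{-\alpha'\nu_d}. \tag{13}$$

Suppose the claim holds at the current node. The choices of $q_1$ and $q_2$ give $Nh_d^2\ge s^{\kappa-o(1)}$ during the first two stages, and $N\ge s^{\kappa-o(1)}$ throughout.

If we have not stopped, then $H/w_l\le Ce^{\alpha L^{0.8}}=s^{o(1)}$ for $l<d$. Also $H/w_d\asymp1/h_d$. Hence
$$\eta_l\le(s/p)h_l+s^{-\kappa/3} \tag{14}$$
for all $l<d$, and also for $l=d$ at a forced step. This bound is small because $p\ge Cs$.

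At an unforced step, $h_d\le Ce^{-\alpha'L^{0.9}}$. By (10), a cut along $d$ then scores at most
$$CpH(h_d+\sqrt{x/N})=o\big(p\min_{l<d}w_l\big).$$
So $d$ is not chosen.

In all cases the chosen cut obeys (11) and (14). Each cut shrinks its side by a factor of at most $1-\omega/2$, and there are $O(L)$ steps. The bounds (14) for the chosen cuts therefore sum to at most $2d/\omega+o(1)$. Multiplying the fractions (11) proves (13) at the next node, with constants that do not depend on the depth. This proves the claim.

**Step 3: the third stopping case is unlikely.** We view the counts as an allocation process, as in Mei et al. (2026). By Step 1 and (13), the coordinate $l$ chosen at an unforced step satisfies
$$\nu_l\le\min_{l'\in\mathcal M\setminus\{d\}}\nu_{l'}+C .$$

Condition on the data and on the positions of the forced steps. The set $\mathcal M\setminus\{d\}$ is nonempty and independent of the past, and its law is invariant under permutations of $[d-1]$. So the conditional expectation of the minimum is at most the mean $\bar\nu$ of $\nu_1,\dots,\nu_{d-1}$.

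A cut along $l<d$ increases $\Phi=\sum_{l'<d}(\nu_{l'}-\bar\nu)^2$ by at most $2(\nu_l-\bar\nu)+1$. Each step thus increases $\Phi$ by at most $C$ in conditional expectation, and $E\Phi\le CL$ at the stopping node. Case 3 requires $\Phi\ge L^{1.6}/2$. Its conditional probability is therefore $O(L^{-0.6})$.

**Step 4: the bias.** At the stopping node, (13) gives $h_d\ge s^{-o(1)}e^{-\theta\alpha'q_1}$.

In case 2, (F3) gives $\bar U_d\ge ch_d$. In case 1, (13) gives $N=s^{\kappa+o(1)}$. By (9), every estimation point in the node then has
$$U_{id}\ge\frac{s^{-1-\kappa}}{\prod_{l<d}h_l}=\frac{s^{-\kappa}h_d}{2N}=s^{-2\kappa-o(1)}h_d .$$

Now use (12), together with $\theta\alpha'q_1\le\gamma L/(1-\theta)$ and $\alpha\ge\log5$. We obtain
$$E\bar U_d\ge s^{-\gamma\phi(\theta)-2\kappa-o(1)},\qquad\phi(\theta)=\frac{1-2\log(1-\theta)/\log5}{1-\theta}.$$
The function $\phi$ is convex, being a product of positive increasing convex functions. Also $\phi(0)=1$ and $\phi(1/3)<2.26<7/3$. Hence $\phi(\theta)<1+4\theta$ for $0<\theta\le1/3$. Choosing $\kappa$ small completes the proof. ∎

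### A.4 Proof of Theorem 3: lower bounds

Write (3) as $\tau I+\rho J$. Take independent Rademacher variables $\xi_j$ and set
$$Y_{2j-1},\,Y_{2j}=\frac{\sqrt{\tau(U)+\rho(U)}\;\xi_{2j-1}\ \pm\ \sqrt{\tau(U)-\rho(U)}\;\xi_{2j}}{\sqrt2},\qquad j\le p/2 .$$
This law has covariance (3) and satisfies $\|Y\|_2^2=p\tau(U)$. It belongs to $\mathcal P(d_0,K)$. Indeed, if $h$ is the longest relevant side of $A$, then $\Omega(A)\le h$, and halving that side gives $\delta\ge h/(2d)$.

Put $\varepsilon=(E\mathcal E^2)^{1/2}$, which we may assume finite. Lemma 2 gives
$$0<E\bar U_l\le4d\,\varepsilon,\qquad l\le d_0. \tag{15}$$

We also need a variance bound that holds for any number of trees. We use a change of measure in the spirit of Brown and Low (1996).

**Lemma 3.** *Under this law, let $R$ be a nonrandom box and put $W=\sum_i\beta_i\mathbb I\{U_i\in R\}$. For any honest forest, $EW\ge1/4$ implies*
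$$\varepsilon^2\ge c\min\{1,\ \log p/(n|R|)\}.$$

*Proof.* Put $\zeta_{ij}=\xi_{i,2j-1}\xi_{i,2j}$ and
$$X_j=\sum_i\beta_i\{\tau(U_i)^2-\rho(U_i)^2\}^{1/2}\zeta_{ij}.$$
Diagonal entries are not thresholded, and subtracting $\widehat\mu\widehat\mu^\top$ can only lower them. Hence
$$3-\mathcal E\le\widehat M_{2j,2j}(0)=\sum_i\beta_i\tau(U_i)-X_j\le3-X_j .$$
So $X_j\le\mathcal E$ for every $j$.

Let $y=\min\{1,\log p/(2n|R|)\}^{1/2}$, and define
$$\Lambda_j=\prod_{i=1}^n\big(1+y\,\zeta_{ij}\mathbb I\{U_i\in R\}\big),\qquad\Lambda=\frac2p\sum_{j\le p/2}\Lambda_j .$$
Then $E\Lambda_j=1$ and $E\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$. Also $E\Lambda_j^2=(1+y^2|R|)^n\le\sqrt p$. So $\operatorname{Var}\Lambda\le2p^{-1/2}$.

Under the law with density $\Lambda_j$, the observations remain independent, and $\zeta_{ij}$ has conditional mean $y\,\mathbb I\{U_i\in R\}$ given $U_i$. Apply honesty tree by tree and use $\tau^2-\rho^2\ge1$. This gives $E\Lambda_jX_j\ge yE\Lambda_jW$. Averaging over $j$, for large $p$ we obtain
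$$\sqrt2\,\varepsilon\ge E\Lambda\mathcal E\ge yE\Lambda W\ge y\big(1/4-\sqrt{\operatorname{Var}\Lambda}\big)\ge y/8 .\qquad∎$$

**The term $\epsilon_n$.** By (15) and Markov's inequality, the box
$$R^*=\{u\in[0,1]^d:\ u_l\le16d^2\varepsilon\text{ for all }l\le d_0\}$$
has expected weight at least $3/4$. Its volume is at most $C\varepsilon^{d_0}$. Lemma 3 gives $\varepsilon\ge c\epsilon_n$ for both splitting rules.

**The term involving $p/n$.** Consider the rule $\Delta$, and put $h_*=\min\{1,(p/s)^{1/(d_0+1)}\}$. Let $A=\prod_l[0,h_l]$ be a node on which the conclusions of Lemma 1 hold with parameter $x$. Suppose that
$$N\ge Cx,\qquad ph_1\ge Cx,\qquad n_2(A)\ge k/\omega. \tag{16}$$

Let $H=\max_{2\le l\le d_0}h_l$ and $e=C'(ph_1\sqrt{x/N}+x)$, where $C'$ comes from Lemma 1. By (6), (7) and (F2):

- the cut along coordinate 1 with $t=1/3$ scores at least $cph_1-e$;
- halving the side of length $H$ scores at least $cNH^2-e$;
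- any admissible cut along $l\ge2$ scores at most $CNh_l^2\,\mathbb I\{l\le d_0\}+e$.

Taking the constant in (16) large makes $e$ a small multiple of $ph_1$. So a coordinate $l\ge2$ can be chosen only if $l\le d_0$ and
$$Nh_l^2\ge c(ph_1+NH^2).$$
This forces $H\le Ch_l$. Since $N\le sh_1H^{d_0-1}$, it then forces $ph_1\le Csh_1h_l^{d_0+1}$. Thus $h_l\ge ch_*$.

Apply this along the path to the origin and use (F1). Up to and including the first node that violates (16), we have
$$h_l\ge c_1h_*\quad(2\le l\le d_0),\qquad h_l=1\quad(l>d_0). \tag{17}$$
Such a node exists, because a leaf has $n_2(A)<k/\omega$.

*Case $s<p$.* Here $h_*=1$. For $j\ge0$, let $R_j=[0,2^{-j}]\times[0,1]^{d-1}$ and $N_j=N(R_j)$. Apply Lemma 1 to $R_j$, with $x_j=\sqrt{N_j}$, for every $j$ such that $N_j$ is at least a large constant $N_*$. The total failure probability is at most $\sum_je^{-\sqrt{N_j}}\le1/4$.

A node satisfying (17) with $2^{-j-1}<h_1\le2^{-j}$ has $N\ge cN_j$ and $ph_1\ge N_j$. So the first two conditions of (16) hold with $x=x_j$ whenever $N_j\ge N_*$. Consequently, either (F3) gives $\bar U_2\ge c$, or the path reaches a node with $h_1<2N_*/s$.

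The expected number of estimation points with $U_{i1}\le2N_*/s$ and $U_{i2}\le1/(4N_*)$ is at most $1/4$. If there is no such point, the second alternative also gives $\bar U_2\ge c$. Hence $P(\bar U_2\ge c)\ge1/2$, and (15) gives $\varepsilon\ge c$.

*Case $s\ge p$.* Apply Lemma 1 with $R=[0,1]^d$ and $x=3\log n\le3K\log p$. Now (17) implies
$$N\ge csh_1h_*^{d_0-1}\ge cph_1 .$$
So the first two conditions of (16) hold as long as $h_1\ge C_2(\log p)/p$. By (F3), with probability at least $1-n^{-3}$, either $\bar U_2\ge ch_*$ or the leaf lies in the slab $\{u_1\le C_2(\log p)/p\}$.

If the first event has probability at least $1/4$, then (15) gives $\varepsilon\ge ch_*\ge c(p/n)^{1/(d_0+1)}$.

Otherwise the slab has expected weight at least $1/2$. Its intersection with $R^*$ has expected weight at least $1/4$ and volume at most $C\varepsilon^{d_0-1}(\log p)/p$. Lemma 3 gives
$$\varepsilon^2\ge c\min\{1,\ p/(n\varepsilon^{d_0-1})\}.$$

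In every case, $\varepsilon\ge c\min\{1,(p/n)^{1/(d_0+1)}\}$. Together with $\varepsilon\ge c\epsilon_n$, this gives $\varepsilon\ge cr_n$. ∎

### A.5 Proof of Theorem 3: upper bounds

Let $r$ be the rate claimed for the rule in use. Take $s=n$ and $k=\lceil r^{-2}\log p\rceil$, which is $o(n)$. Apply Lemma 1 with $R=[0,1]^d$ and $x=3\log n$.

Put $b=C_1r$, with $C_1$ large. We show that every leaf has $\Omega(A)\le Cb$. This is trivial if $b>1$, so assume $b\le1$.

We claim that every node with $\Omega(A)>b$ has relevant sides at least $c_2b$, has all other sides equal to 1, and is not a leaf. The constant $c_2\le1$ will not depend on $C_1$. Since $\Omega$ decreases down the tree, we may argue by induction from the root.

Suppose the side bounds hold at a node with $\Omega=\Omega(A)>b$. Then $N\ge n(c_2b)^{d_0}/2$. By taking $C_1$ large we can make $N/k$ and $Nb^2/x$ as large as we wish. For the rule $\Delta$, the same is true of $Nb/p$.

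In particular, $n_2(A)\ge k/\omega$. So the node is not a leaf, and the cut from Condition (c) is admissible. By (6), that cut has $T\ge cN\Omega^2-Cx$.

For the rule $\Delta$, note that $\operatorname{osc}_Ag\le2K\Omega$ and $p\le N$. Then (7) gives $|D|\le C(p\Omega+x)$ for every admissible cut. This is an arbitrarily small multiple of $N\Omega^2$.

Under either rule, the chosen cut therefore has $T\ge cN\Omega^2/2$. By (6), it has $\delta\ge c'\Omega$, with $c'$ independent of $C_1$ and $c_2$.

A cut along an irrelevant coordinate has $\delta=0$, and a cut along a relevant coordinate $l$ has $\delta\le Kh_l$. So the chosen coordinate is relevant and $h_l\ge c'b/K$. By (F1), both children satisfy the side bounds with $c_2=\min\{1,c'\omega/(2K)\}$. This proves the claim.

Off the event of Lemma 1, which has probability at most $n^{-3}$, we use $\Omega\le2K$. Thus the largest value of $\Omega$ over the leaves has $L^2$ norm at most $Cr$.

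Now condition on all covariates and on the partition. By honesty, each entry of the leaf average of $Y_iY_i^\top-\Sigma(U_i)$ is a mean of at least $k\ge\log p$ independent, centered, uniformly subexponential variables. There are at most $np^2$ pairs of a leaf and an entry. By (4) with $x=\log(np^2)$, their maximum modulus has $L^2$ norm at most $C\sqrt{(\log p)/k}\le Cr$.

So one tree has uniform max-norm error at most $Cr$ in $L^2$. Minkowski's inequality gives the same bound for $\widehat M$, for every $B$.

Since $E(Y\mid U)=0$, the same argument bounds the $L^4$ norm of $\sup_u\|\widehat\mu(u)\|_\infty$ by $Cr$. The term $\widehat\mu\widehat\mu^\top$ therefore contributes at most $Cr^2$. Thresholding contributes at most $\sup_u\lambda(u)\le Cr$. Hence $\mathcal R\le Cr$. ∎

## References

Alakus, C., Larocque, D. and Labbe, A. (2023). Covariance regression with random forests. *BMC Bioinformatics* 24, 258.

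Athey, S. and Imbens, G. (2016). Recursive partitioning for heterogeneous causal effects. *Proc. Natl. Acad. Sci.* 113.

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. *Ann. Statist.* 47.

Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chen, Z. and Leng, C. (2016). Dynamic covariance models. *J. Amer. Statist. Assoc.* 111.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.

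Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*.

Koemen, S. (2026). Distributional split criteria for random forests: extensions, shrinkage, and the robustness of mean splitting. arXiv:2607.23721.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40.

Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

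Ruth, W. and Loughin, T. (2016). The effect of heteroscedasticity on regression trees. arXiv:1606.05273.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Yu, S., Zhou, F., Zhang, Y., Chen, Z. and Zhu, H. (2025). High-dimensional dynamic covariance models with random forests. arXiv:2505.12444.
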